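# How Light Can a Sensor Scheduler Be? The Bits Needed to Stabilize Remote Estimation under Unknown Loss Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits a scheduler must be told about $N$ unstable plants to keep their mean-square remote estimation error bounded over $M$ lossy channels. Losses are independent and Bernoulli. The scheduler observes only acknowledgments, and it must work for all loss rates at which stabilization is possible. When the spectral radii are unrestricted, we show that the least number of messages equals a covering number of permutations. This gives $\log_2\frac{N!}{M!\,M^{N-M}}+O(\log N)$ bits, and exactly $N!$ messages for one channel. When the logarithms of the spectral radii lie in a known interval of ratio $R>1$ and $M\ge2$ is fixed, the least number of bits per sensor tends to $\log_2\lceil\log_M R\rceil$ as $N\to\infty$. The lightweight Whittle scheduler of Chang, Cao and Zheng attains this limit once its parameters are rounded. For every $N$, $M$, $R$ and stability margin, we determine the requirement to within 3.5 bits per sensor.

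## I. Introduction

When many sensors share a few unreliable channels, a scheduler decides whose estimate is sent next. The scheduler usually belongs to the network, while the plant models belong to the applications. It is therefore desirable to pass as little as possible from one to the other.

Chang, Cao and Zheng [1] designed a lightweight scheduler for this purpose. It describes each plant by two real numbers, and combines them with the success probability and the Age of Information (AoI) in a closed-form Whittle index. This raises the question of how much of that description is needed.

Existing stability results start from a known model. Wu *et al.* [2] gave a sufficient condition based on grouping the sensors. The necessary condition and the sufficient condition in [1] leave a gap. Liu *et al.* [3] found the exact condition for Markov fading channels whose statistics are common to all sensors. Zhang, Cao and Cao [4] recently gave a sensor-by-sensor necessary and sufficient condition for a policy computed from the full model. Learning algorithms for unknown channel statistics were studied in [5].

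Counting the controllers needed for a family of plants is an established idea in adaptive control. See Fu [6] and Anderson *et al.* [7], and Preiss and Sukhatme [8] for near-optimal LQR control. Advice complexity plays a similar role for online algorithms [9]. These quantities concern a message sent once, whereas data-rate theorems such as [10] count bits per time step. We are not aware of an earlier lower bound on the model information needed by a sensor scheduler.

In this paper, we determine this information for the system of [1]. The contributions are as follows.

1. We characterize, by linear inequalities, the families of plants that one scheduler can stabilize at all admissible loss rates. Memory and randomization do not enlarge these families.
2. For a sufficiently wide range of plants, we show that the least number of messages is a covering number of permutations, and evaluate it to within a factor $1+N\ln N$.
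3. For a fixed bounded range and fixed $M\ge2$, we find the limiting number of bits per sensor and show that the scheduler of [1] attains it after rounding. We also give bounds for all parameters that differ by 3.5 bits per sensor.
4. We show that the wide-range counting bound survives when the message may also describe the channels and every delivered packet discloses its sender's model.

All results concern whether the estimation cost is finite, not how large it is.

Section II formulates the problem. Section III presents two scheduling policies, and Section IV bounds the message length. Section V evaluates the bounds, and Section VI concludes.

*Notation:* $\mathcal N=\{1,\dots,N\}$, $\rho(\cdot)$ is the spectral radius, and $z^+=\max\{z,0\}$. A *ranking* is an ordering $\pi=(\pi_1,\dots,\pi_N)$ of $\mathcal N$. The positive constants $c$ and $C$ may change between lines. They may depend on the system and the scheduler, but not on time or age.

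## II. Problem Formulation

### A. System Model

We use the model of [1]. Plant $i$ evolves as $x_i(t+1)=A_ix_i(t)+\omega_i(t)$, where $\rho(A_i)>1$ and the noise has covariance $Q_i$. Its sensor runs a steady-state Kalman filter with error covariance $\bar P_i\succ0$.

The decisions $u_i(t)\in\{0,1\}$ satisfy $\sum_iu_i(t)\le M$, where $1\le M<N$. The channel variables $s_i(t)$ are independent and Bernoulli with means $p_i\in(0,1)$. A packet is delivered when $\gamma_i(t)=u_i(t)s_i(t)=1$. The ages start from $\Delta_i(0)=1$ and obey

$$\Delta_i(t+1)=1+(1-\gamma_i(t))\Delta_i(t).$$

The remote error covariance is

$$P_i(t)=A_i^{\Delta_i(t)}\bar P_i(A_i^\top)^{\Delta_i(t)}+\sum_{k=0}^{\Delta_i(t)-1}A_i^kQ_i(A_i^\top)^k .$$

The system is *stable* if

$$J\triangleq\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\sum_{i=1}^N\mathbb E[\operatorname{Tr}P_i(t)]<\infty .$$

Define the growth rate $a_i=2\ln\rho(A_i)$ and the channel exponent $b_i=-\ln(1-p_i)$. Since $\|A_i^k\|\ge\rho(A_i)^k$, Gelfand's formula gives, for every $\varepsilon>0$,

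$$c\,e^{a_i\Delta_i(t)}\le\operatorname{Tr}P_i(t)\le C_\varepsilon e^{(a_i+\varepsilon)\Delta_i(t)}.\tag{1}$$

Under any policy, $\mathbb P(\Delta_i(t)>n)\ge e^{-b_in}$ for $n\le t$. Stability therefore requires $a_i<b_i$ for all $i$, which is the necessary condition of [1].

### B. Problem Formulation

A *scheduler* chooses $u(t)$ from the time, the past acknowledgments $\gamma(0),\dots,\gamma(t-1)$, and an independent random seed. It may use unlimited memory and computation, and in particular it may try to learn the $p_i$.

Fix a margin parameter $\theta\in(0,1]$. The channels are *admissible* for a tuple of $N$ plants if

$$\rho^2(A_i)(1-p_i)^\theta<1,\quad\text{that is,}\quad a_i<\theta b_i,\qquad\forall i\in\mathcal N .$$

A scheduler *serves* the tuple if the system is stable for all admissible channels. For $\theta=1$, it must succeed whenever the necessary condition holds. A smaller $\theta$ promises better channels.

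Suppose that the growth rates are known to lie in $[a_0,Ra_0]$, where $a_0>0$ and $R\ge1$. The value $R=\infty$ means that all positive rates are allowed, and we then take $a_0=1$ in constructions.

**Problem.** Find the least number $K=K(N,M,\theta,R)$ of schedulers such that every plant tuple in this range is served by one of them.

Thus $\log_2K$, rounded up, is the length of the shortest fixed-length configuration message. The answer will be expressed through

$$\lambda=\frac M\theta,\qquad L=\min\{N,\lfloor\lambda\rfloor\},\qquad T=\min\{k\in\mathbb N^+:\lambda^k\ge R\},$$

with $T=\infty$ if there is no such $k$. In the lower bounds, we realize each rate vector by scalar plants.

## III. Lightweight Scheduling Policies

We first determine which plant tuples can share a scheduler. The obstacle is a long outage of a set $S$ of sensors. During the outage, the scheduler must divide its attempts among $S$ in a way that suits every tuple at once.

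**Theorem 1 (Sharing a scheduler).** *Let $\mathcal F$ be a nonempty set of plant tuples. One scheduler serves all of $\mathcal F$ if and only if every nonempty $S\subseteq\mathcal N$ has a share vector $q^S\in[0,1]^S$ such that*

$$\sum_{j\in S}q_j^S\le M,\qquad\sum_{j\in S}q^S_ja_j\ge\theta\max_{j\in S}a_j\quad\text{for every tuple in }\mathcal F.\tag{2}$$

*In that case, Algorithm 1 serves all of $\mathcal F$.*

**Algorithm 1 (Share scheduler).** The inputs are the share vectors and the current ages.

1. Set $D=\max_j\Delta_j$ and form the *active set* $S=\{j:\Delta_j^2\ge D\}$.
2. Starting from $0$, place half-open intervals of lengths $q^S_j$, $j\in S$, end to end in increasing order of $j$.
3. Schedule the sensors whose intervals contain a point of $D\sqrt2+\mathbb Z$.

At most $M$ sensors are scheduled, and the decision is a deterministic function of the ages. Steps 2 and 3 combine systematic sampling [11] with an irrational rotation, as in the golden-ratio policy [12].

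*Proof.* Sufficiency is proved in Appendix B. For necessity, fix a scheduler that serves $\mathcal F$, and fix $S$. Consider an auxiliary run in which every transmission from $S$ fails and every other transmission succeeds. Let $n_j(t)$ count the attempts of sensor $j$ in its first $t$ slots, and let $m_j(t)=\mathbb E[n_j(t)]/t$, where the expectation is over the seed. Along a subsequence, $(m_j(t))_{j\in S}$ converges to some $q^S\in[0,1]^S$ with sum at most $M$. This vector does not depend on the plants or the channels.

Take a tuple in $\mathcal F$ and $\delta>0$. Choose admissible channels with $b_j=a_j/\theta+\delta$ for $j\in S$ and $p_j\ge e^{-\delta}$ for $j\notin S$. Given the seed, the actual run agrees with the auxiliary run for $t$ slots with probability at least

$$\exp\Big(-\sum_{j\in S}b_jn_j(t)-\delta Mt\Big).$$

On that event, $\Delta_i(t)>t$ for every $i\in S$. By (1) and Jensen's inequality,

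$$\mathbb E[\operatorname{Tr}P_i(t)]\ge c\exp\Big(t\Big[a_i-\sum_{j\in S}b_jm_j(t)-\delta M\Big]\Big).\tag{3}$$

Since $J<\infty$, the left side is $O(t)$. Passing to the subsequence gives $a_i\le\theta^{-1}\sum_{j\in S}q_j^Sa_j+2\delta M$. Letting $\delta\to0$ proves (2). ∎

In general, Algorithm 1 needs a share vector for each subset. The scheduler of [1] is simpler, and we show next that it tolerates large parameter errors. Give it nominal values $\hat\alpha_i>1$, $\hat\beta_i>0$ and $\hat p_i\in(0,1]$ with $\hat\alpha_i(1-\hat p_i)<1$. It schedules the $M$ sensors with the largest indexes

$$W_i(\Delta)=\hat\beta_i\hat p_i\hat\alpha_i\left[\frac{\hat p_i\Delta\hat\alpha_i^{\Delta}}{1-\hat\alpha_i(1-\hat p_i)}-\frac{\hat\alpha_i^\Delta-1}{\hat\alpha_i-1}\right].\tag{4}$$

**Theorem 2 (Stability with inexact parameters).** *Let $w_i=\ln\hat\alpha_i$. The system is stable under the index policy (4) if $a_i<b_i$ for all $i$ and*

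$$\max_i\frac{a_i}{w_i}<M\min_j\frac{b_j}{w_j}.\tag{5}$$

*Proof.* See Appendix C. ∎

Taking $w_i=a_i$ shows that the necessary condition of [1] is also sufficient for that paper's scheduler. Taking $w_i=b_i$ shows that exact knowledge of the channels can replace knowledge of the plants.

For our problem, suppose that $T<\infty$. Let sensor $i$ report the least $k_i\in\{1,\dots,T\}$ with $a_i\le a_0\lambda^{k_i}$, and set

$$w_i=a_0\lambda^{k_i},\qquad\hat\beta_i=\hat p_i=1.\tag{6}$$

For admissible channels, $a_i\le w_i\le\lambda a_i<Mb_i$, so (5) holds. Hence

$$K\le T^N.\tag{7}$$

## IV. Performance Analysis

We now bound $K$. Both of our lower bounds rest on the fact that one scheduler can treat only a few members of a set as possibly the most unstable.

**Lemma 1.** *Let $r>\lambda$, and let $q^S$ satisfy (2) for a set $S$ and a family $\mathcal F$. Call $i\in S$ a leader if some tuple in $\mathcal F$ has $a_j\le a_i/r$ for all $j\in S\setminus\{i\}$. The number of leaders is at most*

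$$d(r)\triangleq\left\lfloor\frac{\lambda(r-1)}{r-\lambda}\right\rfloor .$$

*Proof.* For a leader $i$, (2) gives $q_i^S+(M-q_i^S)/r\ge\theta$. Hence $q_i^S\ge\theta(r-\lambda)/(r-1)$. The shares sum to at most $M=\theta\lambda$. ∎

Call a family of rankings *$L$-narrow* if, for each $S\subseteq\mathcal N$, at most $L$ sensors come first within $S$ in some ranking of the family. Let $\Gamma(N,L)$ be the least number of $L$-narrow families that cover all $N!$ rankings, and set

$$V=\prod_{m=1}^N\min\{m,L\}=L!\,L^{N-L}.$$

The 2-narrow families are the never-top domains of voting theory [13]. The number $V$ is familiar from the analysis of bubble sort [14].

**Theorem 3 (Wide ranges).** *For all parameters, $K\le\Gamma(N,L)$ and*

$$\frac{N!}{V}\le\Gamma(N,L)\le(1+\ln V)\frac{N!}{V}.\tag{8}$$

*If $\lambda\ge N$, then $K=1$. If*

$$\lambda<N\quad\text{and}\quad R>r_*^{\,N-1},\qquad r_*\triangleq\frac{\lambda L}{L+1-\lambda},\tag{9}$$

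*then $K=\Gamma(N,L)$.*

*Proof.* Rank the sensors of each tuple by decreasing growth rate, breaking ties by sensor number. Given an $L$-narrow family and a set $S$, assign share $\theta$ to each sensor that can come first within $S$, and share $0$ to the others. Since $\theta L\le M$, condition (2) holds for every tuple whose ranking is in the family. Theorem 1 gives $K\le\Gamma(N,L)$, and $\Gamma(N,N)=1$.

Now assume (9), and choose $r>r_*$ with $r^{N-1}\le R$. We have $r_*\ge\lambda$, and $r>r_*$ rearranges to $\lambda(r-1)<(L+1)(r-\lambda)$. Thus $d(r)\le L$. Associate with each ranking $\pi$ the rates

$$a_{\pi_k}=a_0r^{N-k},\qquad k=1,\dots,N.\tag{10}$$

By Theorem 1 and Lemma 1, the rankings served by any one scheduler form an $L$-narrow family. Hence $K\ge\Gamma(N,L)$.

It remains to prove (8). In an $L$-narrow family, a prefix that leaves $m$ sensors has at most $\min\{m,L\}$ possible next entries. The family therefore has at most $V$ members, which gives the lower bound.

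For a ranking $\sigma$, let $\mathcal B(\sigma)$ consist of the $V$ rankings built by repeatedly removing one of the first $L$ remaining entries of $\sigma$. When the first member of $S$ is removed, all of $S$ is still present. That member is thus among the first $L$ members of $S$ in $\sigma$, so $\mathcal B(\sigma)$ is $L$-narrow. By symmetry, each ranking lies in $\mathcal B(\sigma)$ for exactly $V$ choices of $\sigma$.

We finish with the standard covering argument (cf. [15]). Select each $\sigma$ independently with probability $(\ln V)/V$, and then add $\mathcal B(\pi)$ for each uncovered $\pi$. A ranking is uncovered with probability at most $1/V$. The expected size of the resulting cover is at most $(1+\ln V)N!/V$. ∎

For $\theta=1$, we have $L=M$ and $r_*=M^2$. In particular, with one channel and $\theta=1$, we obtain $K=N!$ for every $R>1$. However similar the plants are, nothing shorter than their complete ranking will do.

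The last factor in (8) cannot be replaced by a constant. Given $N-L$ families that are $L$-narrow, choose $\pi_k$ successively to be a remaining sensor that the $k$th family never puts first among the remaining sensors. The resulting ranking is uncovered, so $\Gamma(N,L)>N-L$. For $N-L=\lfloor\sqrt N\rfloor$, however, $N!/V=\prod_{h=1}^{N-L}(1+h/L)$ stays bounded.

A narrower range may not contain $N$ well-separated rates, so the lower bound must allow ties. We handle them with the argument of Frankl and Pach [16] for disjointly representable sets. It uses Bollobás's inequality [17]: if sets $E_m,B_m$ satisfy $|E_m|\le n$ and $|B_m|\le d$, and $E_m\cap B_l=\emptyset$ exactly when $m=l$, then there are at most $\binom{n+d}{d}$ pairs.

**Lemma 2.** *Let $k\ge2$ be an integer, let $r>\lambda$ satisfy $r^{k-1}\le R$, and put $d=d(r)$. Then*

$$K\ge k^N\Big/\binom{N+(k-1)(d+1)}{N}.$$

*Proof.* Consider the $k^N$ rate vectors with entries in $\{a_0,a_0r,\dots,a_0r^{k-1}\}$, and let $\mathcal F$ contain those served by one scheduler. Describe a vector by its level sets $E_1,\dots,E_k$, from the highest rate to the lowest.

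Fix the sizes $n_1,\dots,n_k$ and the sets $E_1,\dots,E_{h-1}$. Let $U$ be the set of remaining sensors, and let $\mathcal E$ be the collection of choices of $E_h\subseteq U$ that occur in $\mathcal F$. For each $E\in\mathcal E$, choose an inclusion-minimal set $B_E\subseteq U\setminus E$ that meets every other member of $\mathcal E$. Such a set exists because all members have the same size.

By minimality, every $i\in B_E$ has some $E'\in\mathcal E$ with $E'\cap B_E=\{i\}$. In a corresponding rate vector, all other sensors of $B_E$ lie on lower levels than $i$. Thus every member of $B_E$ is a leader of $B_E$. Theorem 1 and Lemma 1 give $|B_E|\le d$, and Bollobás's inequality gives $|\mathcal E|\le\binom{n_h+d}{d}$.

The last level set is determined by the others, so

$$|\mathcal F|\le\sum_{n_1+\dots+n_k=N}\ \prod_{h=1}^{k-1}\binom{n_h+d}{d}=\binom{N+(k-1)(d+1)}{N}.$$

The equality holds because both sides are the coefficient of $z^N$ in $(1-z)^{-(k-1)(d+1)-1}$. ∎

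**Theorem 4 (Bits per sensor).**

*(a) For all parameters, with $G=\min\{T,\lceil N/L\rceil\}$,*

$$\log_2G-\frac72\le\frac{\log_2K}{N}\le\log_2G .$$

*(b) For fixed $M$, $\theta$ and $R$ with $T<\infty$, as $N\to\infty$,*

$$\log_2K=N\log_2T-O(\log N).$$

*Thus the index policy (4) with the rounded parameters (6) is optimal to within $O(\log N)$ bits in total.*

*(c) For $R<\infty$, no message is needed if and only if $M(R+N-1)\ge\theta RN$.*

*Proof.* (a) Cut a ranking into consecutive blocks of $L$ sensors, the last possibly shorter, and record the block number of each sensor. Rankings with the same record form an $L$-narrow family. Hence $K\le\lceil N/L\rceil^N$, and with (7) this proves the upper bound.

The lower bound is trivial for $G\le2$. Otherwise $L=\lfloor\lambda\rfloor$, and we put $k=\lceil G/2\rceil$. If $\lambda>1$, take $r=\lambda^2$. Then $d(r)=L+1$, and $r^{k-1}<R$ because $2(k-1)<T$. If $\lambda=1$, then $R>1$, and any $r>1$ with $r^{k-1}\le R$ has $d(r)=1$. In both cases,

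$$(k-1)(d+1)\le\frac{N}{2L}(L+2)\le\frac{3N}2 .$$

Lemma 2 now gives $K\ge(G/2)^N2^{-5N/2}$.

(b) The case $T=1$ follows from (7). For $T\ge2$, apply Lemma 2 with $k=T$ and $r=R^{1/(T-1)}>\lambda$. This gives

$$T^N(N+1)^{-(T-1)(d(r)+1)}\le K\le T^N.$$

(c) Suppose that $K=1$. Apply (2) with $S=\mathcal N$ to the $N$ vectors with one entry $Ra_0$ and all others $a_0$. Summing the inequalities gives $M(R+N-1)\ge\theta RN$.

Conversely, take $q_j^S=\min\{1,M/|S|\}$. Condition (2) is immediate for $|S|\le M$. For $s=|S|>M$,

$$\frac{\sum_{j\in S}q_j^Sa_j}{\max_{j\in S}a_j}\ge\frac{M(R+s-1)}{Rs}\ge\frac{M(R+N-1)}{RN}\ge\theta.\qquad∎$$

Finally, we examine two features of the formulation: the message describes only the plants, and the cost is an expectation.

**Theorem 5 (Other information patterns and costs).**

*(a) Assume (9). At least $N!/V$ messages are needed even if the message may depend on both the plants and the admissible channels, and every delivered packet discloses its sender's plant model and success probability.*

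*(b) Restrict the schedulers to deterministic functions of the current ages. Replace $J<\infty$ by almost-sure boundedness of the time averages of $\sum_i\operatorname{Tr}P_i(t)$. Then $K$ is unchanged for all parameters.*

*Proof.* See Appendix D. ∎

## V. Numerical Study

Table I evaluates the bounds for $\theta=1$. The entries come from the formulas above, not from simulation. The last row assumes $1.01\le\rho(A_i)\le2$, for which $R\approx69.7$.

**Table I. Configuration information in bits.**

| $M$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Lower bound on $\log_2K$ ($N=20$, $R=\infty$) | 61.0 | 42.0 | 19.3 | 6.0 |
| Upper bound on $\log_2K$ ($N=20$, $R=\infty$) | 61.1 | 46.0 | 24.3 | 11.4 |
| Bits per sensor as $N\to\infty$ ($R\approx69.7$) | $\infty$ | 2.81 | 1.58 | 1 |

Consider also the ratio $N=2M$ used in the simulations of [1], again with $\theta=1$. For unrestricted plants, Theorem 3 and Stirling's formula give a limit of $1-1/(2\ln2)\approx0.279$ bits per sensor. For finite $R$, Theorem 4(c) shows that no message is needed once $N\ge R+1$.

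## VI. Conclusion

We have determined how much a scheduler must be told to stabilize remote estimation under independent losses of unknown rate. Over a wide range of plants, it needs a coarsened ranking of the growth rates. Over a fixed bounded range, with fixed $M/\theta>1$ and many sensors, it needs asymptotically as many bits as it takes to state each growth rate to within a factor $M/\theta$. The lightweight Whittle scheduler works with exactly that information.

Two questions remain open. The cover in (8) is not explicit, and an efficient encoder of the same length would be useful. We also do not know whether a message that depends on the channels can lower the rate in Theorem 4(b).

## Appendix

### A. An Exponential Estimate

**Lemma 3.** *Let $0<c_j<b_j$ for all $j$. There is $\mu>0$ with the following property. Let $v_j(\tau)\in\{0,1\}$ be determined by the seed and the history before slot $\tau$. For a deterministic interval $I$, put*

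$$X=\sum_{\tau\in I}\sum_jc_jv_j(\tau),\qquad Y=\sum_{\tau\in I}\sum_jv_j(\tau)s_j(\tau).$$

*Then $\mathbb P(X\ge x,\ Y\le y)\le e^{\mu y-x}$ for all $x,y$.*

*Proof.* Since $e^{c_j}(1-p_j)<1$, we can choose $\mu$ with $e^{c_j}(1-p_j+p_je^{-\mu})\le1$ for all $j$. Conditioning slot by slot gives $\mathbb E[e^{X-\mu Y}]\le1$. Markov's inequality completes the proof. ∎

### B. Proof of Sufficiency in Theorem 1

Fix a tuple in $\mathcal F$ and admissible channels. Let $a_{\min}$ and $a_{\max}$ be its smallest and largest rates. Choose $\eta>1$ such that $c_j\triangleq\eta a_j/\theta<b_j$ for all $j$, and put $\varepsilon=(\eta-1)a_{\min}/3$.

Suppose that $\Delta_i(t)>n\ge1$, which requires $t\ge n$. Let $I=\{t-n,\dots,t-1\}$, and define $X$ and $Y$ as in Lemma 3 with $v=u$. At offset $h$ in this window,

$$D(t-n+h)\ge\Delta_i(t-n+h)\ge h+1.\tag{11}$$

**Part 1: There are few deliveries.** Suppose that a sensor has consecutive deliveries at offsets $h'<h$. At offset $h$ it is active and has age $h-h'$, so (11) gives $h-h'\ge\sqrt h$. Therefore $\sqrt h-\sqrt{h'}\ge1/2$. Each sensor has at most $2\sqrt n+1$ deliveries in $I$, and

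$$Y\le3N\sqrt n.\tag{12}$$

**Part 2: The shares are realized.** After a slot with no delivery, $D$ increases by one. Every active sensor then stays active, since $\Delta_j^2\ge D$ implies $(\Delta_j+1)^2\ge D+1$. Hence $I$ splits into at most $N(Y+1)\le4N^2\sqrt n$ runs, on each of which $S$ is constant and $D$ takes consecutive values.

The multiples of $\sqrt2$ are equidistributed modulo one, uniformly over arcs. Thus, for each $\varepsilon'>0$, any $\ell$ consecutive multiples place at least $(q-\varepsilon')\ell-C_{\varepsilon'}$ points in any arc of length $q$. Take $\varepsilon'=\varepsilon/\sum_jc_j$. By (2), a run of length $\ell$ with active set $S$ contributes at least $\ell(\eta\max_{j\in S}a_j-\varepsilon)-C$ to $X$. Summing over the runs gives

$$X\ge\sum_{\tau\in I}\Big(\max_{j\in S(\tau)}a_j+2\varepsilon\Big)-C\sqrt n.\tag{13}$$

**Part 3: The tails decay fast enough.** First, (13) gives $X\ge(a_{\min}+2\varepsilon)n-C\sqrt n$. By (12), Lemma 3 and a union bound over $i$,

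$$\sup_t\mathbb P(D(t)>n)\le Ce^{-a_{\min}n}.$$

Next, let $B=(a_{\max}+\varepsilon)/a_{\min}$. The event $D(t-n)>Bn$ has probability at most $Ce^{-(a_i+\varepsilon)n}$. Outside this event, $D\le(B+1)n$ throughout $I$. By (11), sensor $i$ is then active at every offset $h\ge\sqrt{(B+1)n}$, so (13) gives $X\ge(a_i+2\varepsilon)n-C\sqrt n$. A second application of Lemma 3 yields

$$\sup_t\mathbb P(\Delta_i(t)>n)\le Ce^{-(a_i+\varepsilon)n}.$$

Using (1) with $\varepsilon/2$, we conclude that $\sup_t\mathbb E[\operatorname{Tr}P_i(t)]<\infty$. ∎

### C. Proof of Theorem 2

The index (4) is positive, since $\hat p_j\ge1-\hat\alpha_j(1-\hat p_j)>0$ and $(\hat\alpha_j^m-1)/(\hat\alpha_j-1)<m\hat\alpha_j^m$. It is asymptotic to a positive multiple of $m\hat\alpha_j^m$. Hence $Z_j(m)\triangleq\ln W_j(m)$ satisfies $Z_j(m)-Z_j(m-1)\to w_j$.

By (5), choose $0<\kappa<\kappa'$ with

$$a_j<M\kappa w_j,\qquad c_j\triangleq\kappa'w_j<b_j,\qquad\forall j.$$

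Let $c_{\min}=\min_jc_j$, and take $\mu$ from Lemma 3. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\kappa'/(1+\varepsilon)\ge\kappa$. Then choose an integer $g\ge2$ such that $\mu N/g\le\varepsilon c_{\min}/2$ and

$$Z_j(m)-Z_j(m-1)\le(1+\varepsilon)w_j\qquad\forall j,\ \forall m\ge g.$$

Let $H=\max_{j}\max_{1\le m<g}Z_j(m)$. Set $v_j(t)=1$ if sensor $j$ is scheduled at $t$ and $Z_j(\Delta_j(t))>H$, and $v_j(t)=0$ otherwise. Note that $v_j(t)=1$ implies $\Delta_j(t)\ge g$.

**Part 1: The largest indexes have an exponential tail.** Define

$$\Phi(t)=\sum_jv_j(t)\big(Z_j(\Delta_j(t))-H\big)=\max_{|U|\le M}\sum_{j\in U}\big(Z_j(\Delta_j(t))-H\big)^+ .$$

The two expressions agree because the $M$ largest indexes are scheduled. We have $\Phi(0)=0$. If $v_j(t)=1$, then $\Delta_j(t-1)=\Delta_j(t)-1$. Using the first expression at time $t$ and the second at time $t-1$, we obtain

$$\Phi(t)\le\Phi(t-1)+(1+\varepsilon)\sum_jw_jv_j(t).\tag{14}$$

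Suppose that $\Phi(t)\ge z>0$, and that $t-n$ is the last earlier time at which $\Phi=0$. On $I=\{t-n+1,\dots,t\}$, (14) gives $X\ge\kappa'z/(1+\varepsilon)$. Also $X\ge c_{\min}n$, since some $v_j$ equals one in every slot of $I$. Combining these bounds with weights $1-\varepsilon$ and $\varepsilon$ gives $X\ge\kappa z+\varepsilon c_{\min}n$.

Two deliveries of the same sensor that are counted by $Y$ are at least $g$ slots apart, so $Y\le N(1+n/g)$. Lemma 3 and a union bound over $n$ yield

$$\mathbb P(\Phi(t)\ge z)\le\sum_{n\ge1}e^{\mu N-\kappa z-\varepsilon c_{\min}n/2}\le Ce^{-\kappa z}.\tag{15}$$

With $C\ge1$, this also holds for $z\le0$.

**Part 2: Each age has the required tail.** Choose $\zeta$ with $a_i<\zeta<\min\{b_i,M\kappa w_i\}$. If sensor $i$ has age $m$ in a given slot and is not scheduled, then $\Phi\ge M(Z_i(m)-H)$ in that slot. Since $Z_i(m)/m\to w_i$, (15) bounds the probability of this event by $Ce^{-\zeta m}$.

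If $\Delta_i(t)=n$, then sensor $i$ had ages $1,\dots,n-1$ in the preceding $n-1$ slots and delivered nothing. Let $m$ be the last of these ages at which it was not scheduled, with $m=0$ if there is none. Then $s_i=0$ in the following $n-1-m$ slots, and these variables are independent of the earlier history. Summing over $m$,

$$\mathbb P(\Delta_i(t)=n)\le C\sum_{m=0}^{n-1}e^{-\zeta m}e^{-b_i(n-1-m)}\le Ce^{-\zeta n}.$$

This bound is uniform in $t$, so (1) gives stability. ∎

### D. Proof of Theorem 5

(a) Use the rates (10). Choose $\theta'<\theta$ so close to $\theta$ that $\lambda'=M/\theta'$ still satisfies $r>\lambda'$ and $\lambda'(r-1)<(L+1)(r-\lambda')$. Set $b_j=a_j/\theta'$. This defines one system with admissible channels for each ranking.

Fix a scheduler and a prefix $(\pi_1,\dots,\pi_{k-1})$, and let $S$ be the set of remaining sensors. The models and success probabilities outside $S$ are the same for all rankings with this prefix. Consider an auxiliary run in which all transmissions from $S$ fail and the other channels follow their actual laws. No packet from $S$ arrives, so the law of this run depends only on the prefix.

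Condition on the seed and on the channel variables outside $S$. The actual run then agrees with the auxiliary run for $t$ slots with probability $\exp(-\sum_{j\in S}b_jn_j(t))$. Thus (3) holds with $\delta=0$. As in Theorem 1, a single vector $q^S$ satisfies (2), with $\theta'$ in place of $\theta$, for all stabilized systems with this prefix.

Lemma 1, applied with $\theta'$, leaves at most $\min\{|S|,L\}$ choices of $\pi_k$. Each scheduler therefore stabilizes at most $V$ of the $N!$ systems.

(b) It suffices to prove Theorem 1 under the modified definitions. The ages now form a countable Markov chain. By (1), the cost $\sum_i\operatorname{Tr}P_i$ has finite sublevel sets.

Suppose that the time averages of the cost have a finite lower limit almost surely. Then, almost surely, some state is visited with positive upper frequency. This has probability zero for a transient or null recurrent state, so the chain almost surely enters a positive recurrent class. By the ergodic theorem, the averages converge to the stationary mean cost of that class, which must be finite.

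Under (2), Appendix B and Fatou's lemma show that this argument applies to Algorithm 1. This proves sufficiency.

Conversely, suppose that a scheduler serves $\mathcal F$ in the almost-sure sense. Applying the argument to one system gives a reachable closed communicating class. Fix a state $z$ in it. The transition graph is the same for all $p\in(0,1)^N$. Hence, for every tuple in $\mathcal F$ and all admissible channels, this class is entered with positive probability and never left. It is therefore positive recurrent, with a stationary law $\nu$ of finite mean cost.

Stationarity gives $\mathbb P(\Delta(t)=y\mid\Delta(0)=z)\le\nu(y)/\nu(z)$, so the expected cost from $z$ is bounded in time. The necessity proof of Theorem 1 applies unchanged from the initial state $z$, and gives (2). ∎

## References

[1] T. Chang, X. Cao and W. X. Zheng, "A lightweight sensor scheduler based on AoI function for remote state estimation over lossy wireless channels," arXiv:2308.07127, 2023.

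[2] S. Wu, K. Ding, P. Cheng and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[3] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," *IEEE Trans. Autom. Control*, vol. 68, no. 7, 2023.

[4] Y. Zhang, Y. Cao and X. Cao, "A dual-AoI-based approach for optimal transmission scheduling in wireless monitoring systems with random data arrivals," arXiv:2603.06042, 2026.

[5] S. Wu, X. Ren, Q.-S. Jia, K. H. Johansson and L. Shi, "Learning optimal scheduling policy for remote state estimation under uncertain channel condition," arXiv:1810.09820, 2018.

[6] M. Fu, "Minimum switching control for adaptive tracking," in *Proc. 35th IEEE Conf. Decision and Control*, 1996, pp. 3749–3754.

[7] B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon and A. S. Morse, "Multiple model adaptive control. Part 1: Finite controller coverings," *Int. J. Robust Nonlinear Control*, vol. 10, pp. 909–929, 2000.

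[8] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[9] M. P. Renault, A. Rosén and R. van Stee, "Online algorithms with advice for bin packing and scheduling problems," arXiv:1311.7589, 2013.

[10] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[12] A. Itai and Z. Rosberg, "A golden ratio control policy for a multiple-access channel," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[13] C. Puppe and A. Slinko, "Maximal Condorcet domains. A further progress report," *Games Econ. Behav.*, vol. 145, pp. 426–450, 2024.

[14] D. E. Knuth, *The Art of Computer Programming*, vol. 3, Section 5.2.2. Addison-Wesley, 1973.

[15] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

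[16] P. Frankl and J. Pach, "On disjointly representable sets," *Combinatorica*, vol. 4, 1984.

[17] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965.
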